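\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\D{\mathcal{D}}
\def\L{\Lambda}
\def\M{\textup{M}}
\DeclareMathOperator{\ter}{\mathbf{ter}}

\title{Ternarity without graphs:\\ a short proof of the refined Peirce's reduction thesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Koshkin's refinement of Peirce's reduction thesis. A non-degenerate relation of arity $n\geq2$ cannot be bonded from unary, binary and ternary relations with fewer than $n-2$ ternary ones, and $n-2$ suffice when it has no more tuples than the domain has elements, in particular on infinite domains. The lower bound, previously derived from bond graphs and Listing's formula, follows from a single inequality for merging two factors. The upper bound iterates a construction of Peirce. Merging also determines the ternarity of degenerate relations on infinite domains. On a finite domain of size $d>m+n$, it shows that the share of $n$-ary relations, $n\geq4$, with ternarity at most $m$ does not exceed $2^{-d^2}$.
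\end{abstract}

\section*{Introduction}

We consider how many ternary relations it takes to assemble a given relation by bonding, i.e.\ by joining places of predicates two at a time under existential quantifiers. The question originates with C.S. Peirce, who held that relations of higher arity reduce to ternary ones, while genuine ternary relations do not reduce further \cite[1.363]{Peirce}. Herzberger proved a version of this thesis for a bonding algebra without Cartesian products \cite{Herz}. Burch admitted such products as the last step of a construction \cite{Bur91}, and Hereth Correia and P\"oschel lifted that restriction \cite{CorPos04,HerPos11}. An account of these developments can be found in \cite{Kosh22}.

Koshkin made the thesis quantitative by introducing ternarity, the least number of ternary factors in a bond with factors of arity at most $3$. His main theorem \cite[Theorem 16]{Kosh23} says that a non-degenerate relation $R$ of arity $n\geq2$ has ternarity at least $n-2$, and exactly $n-2$ when $R$ has no more tuples than the domain has elements. The proofs of the lower bound known to us, sketched in \cite{Kosh22} and worked out in \cite{Kosh23}, convert the bond into a multigraph, deduce its connectedness from non-degeneracy, and count its vertices by Listing's formula. The upper bound is obtained in \cite{Kosh23} by adjoining a key, factoring into a join of binary relations, and converting the result into a bond with the help of identity relations.

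Our proof works with the formula itself. Two factors with a common variable can be merged into one, and the arity of the result is given by the valency rule of Peirce and Herzberger. Their classical argument observes that merging unary and binary factors never yields a ternary one. Merging is also used to trim reductions in \cite[Section 8]{Kosh23}, but only as long as it creates no factor of arity above $3$. We allow every merge, and count a factor of arity $p\geq2$ as $p-2$ ternary ones. This count never increases (Lemma \ref{Merge}). When nothing is left to merge the bond is a Cartesian product, so for non-degenerate $R$ one of its factors carries all $n$ variables and counts as $n-2$. That is the entire proof of the lower bound.

The count and the unrestricted merging are what we add to the earlier arguments. The upper bound needs no new idea, only a more direct use of two old ones: Peirce's splitting of a quaternary relation into two ternary ones \cite[1.363]{Peirce}, and Herzberger's coding of tuples by domain elements \cite{Herz}. No result from the cited works is used in the proofs.

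Section \ref{Prelim} fixes the notation, and Section \ref{Bonds} defines bonds and proves the merging lemma. In Section \ref{Main} we prove the main theorem (Theorem \ref{Ter}), extend it to degenerate relations, and deduce the original thesis on infinite domains. In Section \ref{Finite} the same lemma gives the companion result of \cite{Kosh23} that bounded ternarity is rare on large finite domains for arities $n\geq4$, with a better bound on the size of the domain. The last section compares the proofs and poses a question.

\section{Preliminaries}\label{Prelim}

Throughout, $\D$ is a non-empty set called the {\it domain}, and an {\it $n$-ary relation}, or just an {\it $n$-ary}, is a subset $R\subseteq\D^n$. We identify relations with their predicates and name their places by variables. Unless stated otherwise $n\geq1$. The members of a tuple $a$ are written $a_1,\dots,a_n$, and $x_\L$ is the list of variables $x_i$ with $i\in\L$. The {\it identity relation} $I_n$ consists of the constant $n$-tuples, and $I_3$ is called {\it teridentity}. As in \cite{Kosh23}, we assume the axiom of choice, so that $|\D^n|=|\D|$ for infinite $\D$.

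\begin{definition}
A \textbf{Cartesian product} is a conjunction of predicates no two of which have a variable in common. An $n$-ary $R$ is \textbf{degenerate} when
$$
R(x_1,\dots,x_n)=P(x_\L)\land Q(x_\M)
$$
for some relations $P,Q$ and some partition of $\{1,\dots,n\}$ into non-empty sets $\L,\M$.
\end{definition}
\noindent Thus, if a non-degenerate relation is written as a Cartesian product then one factor contains all the variables. Otherwise, we could take for $P$ any factor that contains a variable, and for $Q$ the conjunction of the rest. Unaries are non-degenerate, and so is every $I_n$ when $|\D|\geq2$, since parts of two different constant tuples do not combine into a constant tuple.

\section{Bonds and weight}\label{Bonds}

We recall the notions of bond and ternarity from \cite[Definitions 7 and 10]{Kosh23}, in the predicate form.

\begin{definition}
A \textbf{bond} is a formula $\exists t_1\dots\exists t_k\,[R_1\land\dots\land R_s]$, $k\geq0$, where each \textbf{factor} $R_i$ is a relation applied to distinct variables, each free variable occurs in exactly one factor, and each bound variable in exactly two. A bond that defines an $n$-ary $R$ is a \textbf{reduction} of $R$ when its factors have arities strictly between $0$ and $n$, and $R$ is \textbf{bond irreducible} when it has no reduction. A bond is \textbf{subternaric} when its factors have arity at most $3$. The \textbf{ternarity} $\ter(R)$ is the least number of ternary factors in a subternaric bond defining $R$, and $\infty$ if there is no such bond.
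\end{definition}
\noindent Cartesian products are the bonds with $k=0$, and every relation is a bond with itself as the only factor. Replacing a factor of a bond by a bond that defines it, with fresh bound variables, gives a bond again. It is convenient to allow factors of arity $0$, i.e.\ truth values. This does not affect ternarity, because such a factor can be absorbed into any other by conjunction.

The next definition extends the count of ternaries to all bonds.

\begin{definition}
The \textbf{weight} of a factor of arity $p$ is $w(p):=\max(p-2,0)$. The weight of a bond is the sum of the weights of its factors.
\end{definition}
\noindent In particular, the weight of a subternaric bond is the number of its ternary factors.

Suppose two factors $P,Q$ of a bond have common variables, and let $u$ list all of them. To {\it merge} $P$ and $Q$ is to replace them by the single factor $\exists u\,[P\land Q]$, and to delete $u$ from the quantifier prefix.

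\begin{lemma}[\textbf{Merging}]\label{Merge}
Merging turns a bond into a bond that defines the same relation, has one factor fewer, and has no greater weight.
\end{lemma}
\begin{proof}
The variables $u$ are bound and occur in no third factor, so their quantifiers can be moved onto $P\land Q$. Every other variable occurs in as many factors as before. If $P,Q$ have arities $p,q$ and $\lambda\geq1$ common variables then the new factor has arity $r=p+q-2\lambda$, and
$$
r-2\leq(p-2)+(q-2)\leq w(p)+w(q).
$$
The right hand side is non-negative, so $w(r)\leq w(p)+w(q)$.
\end{proof}
\noindent The equality $r=p+q-2\lambda$ is the valency rule, see \cite{Herz} and \cite[Section 2]{Kosh22}.

\begin{example}
In the bond $\exists t\,\exists u\,\exists v\,[A(x,t,u)\land B(y,u,v)\land C(z,v,t)]$ every possible merge creates a quaternary, so none can be made within subternaric bonds. Without that restriction the arities change as $(3,3,3)\to(4,3)\to(3)$, and the weights as $3\to3\to1$.
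\end{example}

\section{Ternarity and the reduction thesis}\label{Main}

We can now prove the main theorem, \cite[Theorem 16]{Kosh23}.

\begin{theorem}[\textbf{Koshkin}]\label{Ter}
Let $R$ be an $n$-ary relation on $\D$ with $n\geq2$.

\textup{(i)} If $R$ is non-degenerate then $\ter(R)\geq n-2$. In particular, non-degenerate ternaries are bond irreducible.

\textup{(ii)} If $|R|\leq|\D|$ then $\ter(R)\leq n-2$.

\noindent Hence $\ter(R)=n-2$ for non-degenerate $R$ with $|R|\leq|\D|$, and so for all non-degenerate $R$ when $\D$ is infinite.
\end{theorem}
\begin{proof}
(i) Take any bond defining $R$, and merge until no two factors have a common variable. No bound variables remain, so the result is a Cartesian product. Since $R$ is non-degenerate, one of its factors has arity $n$, and hence weight $n-2$. By Lemma \ref{Merge}, the original bond had weight at least $n-2$. If it was subternaric, it had at least $n-2$ ternary factors. For $n=3$ this excludes reductions, as they have weight $0$.

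(ii) We use induction on $n$. For $n=2,3$ take $R$ as the only factor. For $n\geq4$ choose an injection $c:R\to\D$, and set
$$
P:=\{(a_1,a_2,c(a))\mid a\in R\},\qquad Q:=\{(c(a),a_3,\dots,a_n)\mid a\in R\}.
$$
Since $c(a)$ determines $a$,
\begin{equation}\label{Split}
R(x_1,\dots,x_n)=\exists t\,[P(x_1,x_2,t)\land Q(t,x_3,\dots,x_n)].
\end{equation}
Here $Q$ has arity $n-1$ and $|Q|=|R|\leq|\D|$, so it is defined by a subternaric bond with at most $n-3$ ternaries. Substituting that bond into \eqref{Split} gives one for $R$ with at most $n-2$.

Finally, on infinite domains $|R|\leq|\D^n|=|\D|$ for every $R$.
\end{proof}
\noindent For $n=4$, formula \eqref{Split} is Peirce's analysis of a sale, in which $t$ stands for the transaction \cite[1.363]{Peirce}.

Non-degeneracy cannot be dropped from (i), for instance $\D^n$ and the empty relation are products of unaries. However, every relation is a Cartesian product of one or more non-degenerate ones, and the same proof accounts for all of them at once.

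\begin{corollary}\label{Deg}
If a non-empty relation $R$ is the Cartesian product of non-degenerate relations $R_1,\dots,R_s$ of arities $n_1,\dots,n_s\geq1$ then
$$
\ter(R)\geq w(n_1)+\dots+w(n_s),
$$
with equality when $|R|\leq|\D|$, in particular on infinite domains.
\end{corollary}
\begin{proof}
Let $\L_j$ be the set of variables of $R_j$. Merge a subternaric bond defining $R$ into a Cartesian product, and let $\M_l$ be the sets of variables of its factors. Since $R$ is non-empty, $R_j$ is the projection of $R$ to $\L_j$, and so it is a Cartesian product over the sets $\L_j\cap\M_l$. By non-degeneracy, $\L_j$ lies in a single $\M_l$. As $w(p)+w(q)\leq w(p+q)$, it follows that $\sum_jw(n_j)\leq\sum_lw(|\M_l|)$, and Lemma \ref{Merge} gives the inequality.

If $|R|\leq|\D|$ then $|R_j|\leq|\D|$ for all $j$. Applying Theorem \ref{Ter}\,(ii) to the factors with $n_j\geq2$ gives a subternaric bond with at most $\sum_jw(n_j)$ ternaries.
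\end{proof}

The original thesis, in the form of \cite[Theorem 14]{Kosh23}, also follows.

\begin{corollary}[\textbf{Peirce's reduction thesis}]\label{PRT}
On an infinite domain, every $n$-ary with $n\geq3$ is defined by a bond of unaries, binaries and at most $n-2$ teridentities. A relation on such a domain is bond irreducible if and only if it is non-degenerate and has arity at most $3$.
\end{corollary}
\begin{proof}
Given a ternary $T$, choose an injection $c:T\to\D$ and set $B_i:=\{(c(a),a_i)\mid a\in T\}$. Then
$$
T(x_1,x_2,x_3)=\exists t_1\exists t_2\exists t_3\,[I_3(t_1,t_2,t_3)\land B_1(t_1,x_1)\land B_2(t_2,x_2)\land B_3(t_3,x_3)].
$$
Substituting this for each ternary in the bond from Theorem \ref{Ter}\,(ii) proves the first claim. Relations of arity at least $4$ are therefore reducible, and degenerate ones are reducible by definition. Unaries have no reductions, also by definition. A bond of unaries with free variables $x_1,x_2$ has the form $P(x_1)\land Q(x_2)\land S$ with a closed formula $S$, so a reducible binary is degenerate. Non-degenerate ternaries are irreducible by Theorem \ref{Ter}\,(i).
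\end{proof}

\section{Ternarity on finite domains}\label{Finite}

On finite domains every relation still has finite ternarity \cite{Kosh26}, but for $n\geq4$ it is typically much larger than $n-2$. Counting arguments to this effect appear in \cite{Klein} and \cite[Theorem 17]{Kosh23}. In the latter, the number of bound variables is estimated from the bond graph, and then a count of projections of joins is invoked. Merging lets us count the formulas directly.

\begin{theorem}\label{Share}
Let $n\geq4$ and $m\geq0$ be integers, and let $\D$ be finite with $d:=|\D|>m+n$. Then the share of relations with $\ter(R)\leq m$ among all $n$-aries on $\D$ is at most $2^{-d^2}$. In particular, for fixed $n$ and $m$ it tends to $0$ as $d\to\infty$, and there are $n$-aries of arbitrarily high ternarity.
\end{theorem}
\begin{proof}
Take a subternaric bond defining $R$ with at most $m$ ternaries. As long as a unary or binary factor has a variable in common with another factor, merge the two. The new arity is at most that of the other factor, so the bond stays subternaric and, by Lemma \ref{Merge}, has at most $m$ ternaries. Then absorb any factors of arity $0$. Unary and binary factors now contain only free variables, so there are at most $n$ of them. Thus, the bond has at most $k:=m+n$ factors and at most $3k$ variables.

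Name the variables from the list $x_1,\dots,x_{3k}$, with the first $n$ free. Repeating variables and conjuncts if necessary, we can write $R$ as $\exists x_{n+1}\dots\exists x_{3k}$ applied to a conjunction of exactly $k$ formulas $T(x_i,x_j,x_l)$ with $T\subseteq\D^3$. Since $d>k\geq4$ we have $3k\leq2^d$, and so $(3k)^3\leq2^{3d}\leq2^{d^2}$. The number of such conjunctions is therefore at most
$$
\big((3k)^3\,2^{d^3}\big)^k\leq2^{(d^2+d^3)(d-1)}=2^{d^4-d^2},
$$
while the number of all $n$-aries is $2^{d^n}\geq2^{d^4}$.
\end{proof}

In \cite[Theorem 17]{Kosh23} the share is said to be less than $1$ for $d>\binom{N}{n-1}$, where $N=\frac{3m+n}{2}$. This presumes $d\geq2$, since all relations on a one-element domain have ternarity $0$, and it is covered by the above. Indeed, if $m<n-2$ then $\ter(I_n)>m$ by Theorem \ref{Ter}\,(i). If $m\geq n-2$ then $N\geq2n-3\geq5$, so $\binom{N}{j}$ is non-decreasing in $j$ for $0\leq j\leq n-1$, and
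$$
\binom{N}{n-1}\geq\binom{N}{2}\geq2N\geq m+n.
$$
These inequalities also hold when $N$ is rounded down to an integer. Hence $d>m+n$, and Theorem \ref{Share} applies.

\begin{example}
Let $n=4$, $m=2$ and $d\geq7$. By Theorem \ref{Share}, all but a share of at most $2^{-d^2}$ of quaternaries have ternarity greater than $2$. These are non-degenerate, because a degenerate quaternary has ternarity at most $1$. So the condition $|R|\leq|\D|$ cannot be dropped from the equality in Theorem \ref{Ter}. An explicit example with $d=3$ is due to Herzberger, see \cite{Herz} and \cite[Section 9]{Kosh23}.
\end{example}

\section{Conclusions and open problems}

We obtained both bounds on ternarity from one operation, used in opposite directions. Merging leads from any bond to a Cartesian product and never raises the weight. Splitting \eqref{Split} leads from an $n$-ary with $n\geq4$ and $|R|\leq|\D|$ to a bond of ternaries and preserves the weight. For the lower bound, Lemma \ref{Merge} replaces the projoin graphs, bonding diagrams and bond graphs of \cite{Kosh23}, together with the analysis of their components, the handshaking theorem and Listing's formula. For the upper bound, formula \eqref{Split} replaces the passage through keys, joins, $n$-identities and their explication by teridentities.

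The proof also locates the difference between finite and infinite domains. Merging is always possible, whereas splitting requires enough elements to serve as values of the new variable. The condition $|R|\leq|\D|$ guarantees that, but it is not necessary for attaining the lower bound, as any non-degenerate ternary with more than $|\D|$ tuples shows. We leave the following question open.
\begin{quote}
{\bf Problem:} Is there an intrinsic description of the non-degenerate $n$-aries, $n\geq4$, on a finite domain that have ternarity exactly $n-2$?
\end{quote}

\end{document}
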